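\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill $\square$}

\newtheorem{conjecture}{Conjecture}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\noindent\textbf{Proof: }}{\qed \smallbreak}

\begin{document}

\parskip 1ex

\title{Optimal Deterministic Latency for Light Bursty Traffic\\
in Multiple Access Channels with Jamming\\ and Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic broadcasting by $n$ stations on a channel with collision detection, where a jammed round sounds like a collision.
A leaky-bucket adversary has injection rate~$\rho$, jamming rate~$\lambda$ and burstiness~$\beta$.
Let $G=(1-\lambda)^{-3/2}\ln n$.
We show that the optimal packet latency is $\Theta(\beta G)$, provided that $\lambda$ is bounded away from~$0$, that $CG\ln^2 n\le\beta\le n^{1/100}$, and that $\rho\le c/G$, for suitable constants $c$ and~$C$.
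The algorithm uses no control bits and knows no parameter of the adversary, though its local computation is exponential.
The lower bound allows both control bits and such knowledge.
For the same $\lambda$ and~$\beta$, once $\rho$ exceeds a constant multiple of $1/G$, every algorithm that serves packets in independent batches has latency at least~$n^{1/100}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Collision detection lets stations locate a few packets in a large system by binary search.
On a channel without jamming, this gives packet latency $\cO(\beta\log n)$ for $n$ stations and burstiness~$\beta$, as long as the injection rate is below a constant multiple of $1/\log n$~\cite{ACKR,CKR12}.
Jamming undermines the search, because noise no longer proves that two stations have transmitted.

Anantharamu, Chlebus, Kowalski and Rokicki~\cite{ACKR} analyzed deterministic algorithms for three of the four kinds of channels that arise from having or lacking jamming and collision detection.
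They designed no algorithm for the channel that has both, and observed that it is unclear how collision detection could be exploited there.
All their latency bounds under jamming grow at least linearly with~$n$, however light the traffic is.

We determine how far these bounds can be improved on that channel, for light traffic and a wide range of burstiness.
The dependence on $n$ drops to logarithmic, but the dependence on the jamming rate~$\lambda$ becomes worse.
Jamming stretches a round-robin schedule by the factor $(1-\lambda)^{-1}$.
It stretches the best possible search by the factor $(1-\lambda)^{-3/2}$.

\paragraph{A summary of the methodology and results.}

Throughout the paper we write
\[
\delta=1-\lambda \qquad\text{and}\qquad G=\frac{\ln n}{\delta^{3/2}}\ .
\]
We give an algorithm \textsc{OF-Sieve} that uses no control bits and knows only~$n$.
It has latency $\cO(\beta G)$ and queues at most $4\beta$ when $\rho G$ and $\beta G/n$ are below an absolute constant.
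It has bounded latency whenever $\rho+\lambda<1$.

Our main result is a matching lower bound.
Fix any $\lambda_0\in(0,1)$, and assume that
\begin{equation}
\label{eqn:range}
\lambda_0\le\lambda<1
\qquad\text{and}\qquad
C\,G\ln^2 n\le\beta\le n^{1/100}\ ,
\end{equation}
where $C$ depends only on~$\lambda_0$.
Then a single burst forces latency $\Omega(\beta G)$ for every deterministic algorithm, even one that sends control messages and knows the adversary's type.
The hidden constant depends only on $\lambda_0$, so $\lambda$ may tend to~$1$ as $n$ grows.
Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Latency & Conditions & Proved\\
\hline\hline
\textsc{OFC-RRW} & $\cO\bigl(\frac{n}{1-\rho-\lambda}+\frac{\beta}{1-\lambda}\bigr)$ & $\rho+\lambda<1$ & \cite{ACKR}\\
\hline
\textsc{OF-Sieve} & at most $\frac{4(n+\beta)}{1-\rho-\lambda}$ & $\rho+\lambda<1$ & Thm~\ref{thm:sieve} Sec~\ref{sec:algorithm}\\
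\hline
\textsc{OF-Sieve} & $\cO(\beta G)$ & $\rho\le c_1/G$ and $\beta\le c_1n/G$ & Thm~\ref{thm:sieve} Sec~\ref{sec:algorithm}\\
\hline
any & $\Omega(\beta G)$ & $\rho>0$ and \eqref{eqn:range} & Thm~\ref{thm:latency} Sec~\ref{sec:latency}\\
\hline
any gated & at least $n^{1/100}$ & $\rho\ge c_2/G$ and \eqref{eqn:range} & Thm~\ref{thm:gated} Sec~\ref{sec:latency}\\
\hline
\end{tabular}
\caption{\label{tab:results}
Latency of deterministic algorithms on a channel with jamming and collision detection.
The constant $c_1>0$ is absolute and $c_2$ depends on~$\lambda_0$.
Algorithm \textsc{OFC-RRW} uses control bits and does not need collision detection.}
\end{center}
\end{table}

The exponent $3/2$ has a simple informal explanation.
Suppose that $k$ stations hold packets, and that in each round a fraction $p/k$ of the remaining candidates is invited to transmit.
Real collisions fill about a fraction $p^2$ of the rounds.
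They cost the jammer nothing, so it can make every round noisy unless $p^2$ is below about~$\delta$.
If it is, then about a fraction $\delta$ of the rounds are silent, and each of these eliminates a fraction $p/k$ of the candidates.
This takes about $k\ln n/(p\delta)\approx kG$ rounds.

A lower bound has two conflicting needs.
To gain the factor $\ln n$, the adversary has to postpone choosing the stations with packets.
To respect its jamming rate, it has to end up with enough real collisions in every short time window, although the algorithm keeps eliminating the stations that could supply them.
Our adversary answers according to a hidden random set of stations.
When the algorithm has learned too much about a part of this set, the adversary discloses that part.
It also gives packets to a sample of the stations that might have been disclosed instead.
These additional stations turn enough of the earlier noisy rounds into real collisions.

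The algorithm \textsc{OF-Sieve} is \emph{gated}: it serves packets in batches and treats each batch as a fresh instance.
The old-go-first algorithms of~\cite{ACKR} work in the same way.
Under~\eqref{eqn:range}, the best latency of a gated algorithm changes from $\Theta(\beta G)$ to at least $n^{1/100}$ when $\rho$ grows by a constant factor around $1/G$.
For constant $\lambda$ and polylogarithmic $\beta$ this is a jump from polylogarithmic to polynomial latency.
We have not proved such a jump for all algorithms.

\begin{conjecture}
\label{con:jump}
Under~\eqref{eqn:range}, every deterministic algorithm has latency $n^{\Omega(1)}$ when $\rho G$ exceeds a constant that depends only on~$\lambda_0$.
\end{conjecture}

\paragraph{Previous work on adversarial multiple access channels.}

Chlebus et al.~\cite{CKR12} introduced deterministic adversarial queuing on a shared channel.
They called latency \emph{fair} when it is of the order of burstiness divided by rate.
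Without jamming, they showed that $1/\log n$ is the order of the largest rate that allows fair latency with collision detection.
Our results give $1/G$ as its counterpart under jamming, in the range~\eqref{eqn:range}.
Injection rate~$1$ was studied in~\cite{CKR09}, and individual injection rates in~\cite{ACK,ACR}.
The jamming model and the old-go-first principle that we use come from~\cite{ACKR}.

\paragraph{Related work.}

Serving a single burst of $k$ packets is the conflict resolution problem.
Without jamming, it can be solved in $\cO(k+k\log(n/k))$ rounds, as shown by Capetanakis~\cite{Cap} and by Koml\'os and Greenberg~\cite{KG}.
Clementi et al.~\cite{CMS} proved a matching bound for selective families, which concerns channels without collision detection.

The closest earlier lower bound is $\Omega(k\log n/\log k)$, proved by Greenberg and Winograd~\cite{GW} for channels with collision detection.
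Leaving only every $\lfloor1/\delta\rfloor$-th round clear multiplies it by about $1/\delta$.
Theorem~\ref{thm:conflict} improves the resulting bound by a factor of order $\log k/\sqrt\delta$ in its range of parameters, and is tight there.
A preprint of Vaya~\cite{Vaya} announces $\Omega(k\log n)$ for the problem of~\cite{GW} without jamming, while the later account in~\cite{DKS} quotes the bound of~\cite{GW}.
We do not use that preprint, and slowing down its bound would not give the exponent~$3/2$.

Randomized protocols that withstand jamming were given by Awerbuch et al.~\cite{ARSSZ}, Richa et al.~\cite{RSSZ} and Chen et al.~\cite{CJZ}, among others; see the survey~\cite{survey}.

Several of our tools are borrowed.
Weighting the possible inputs is a standard device in searching with errors~\cite{RMKWS}.
Lemma~\ref{lem:spread} is a version of the density-restoring partition of G\"o\"os et al.~\cite{GPW}, in the language of spread distributions~\cite{ALWZ}.
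Sampling again from the conditional distributions of a process is the idea behind decoupling by tangent sequences~\cite{PG}.

\paragraph{Structure of the document.}

Section~\ref{sec:preliminaries} gives the model and two probabilistic lemmas.
Section~\ref{sec:algorithm} describes and analyzes the algorithm.
Section~\ref{sec:adversary} proves the lower bound for one batch of packets, and Section~\ref{sec:latency} applies it to packet latency.
Section~\ref{sec:conclusion} discusses the cases that remain open.

\section{Preliminaries}
\label{sec:preliminaries}

We work in the model of~\cite{ACKR}, which we now recall.

\paragraph{Multiple access channels.}

There are $n\ge2$ stations, named $0,\ldots,n-1$, that operate in synchronous rounds.
A message carries at most one packet.
A round is either \emph{jammed} or \emph{clear}, and all stations get the same feedback in it.
In a clear round the feedback is \emph{silence} if nobody transmits, the message itself if one station transmits, and \emph{noise} if several do.
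The last case is a \emph{collision}.
A jammed round always produces noise.

\paragraph{Adversaries.}

An adversary of type $(\rho,\lambda,\beta)$, where $0<\rho\le1$, $0\le\lambda<1$ and $\beta\ge1$ is an integer, injects at most $\rho t+\beta$ packets and jams at most $\lambda t+\beta$ rounds in any $t$ consecutive rounds.
So at least $\delta t-\beta$ of these rounds are clear.
Packets are injected after the transmissions of a round, and wait in their stations' queues until they are heard.

\paragraph{Algorithms and their performance.}

All algorithms are deterministic.
The action of a station is determined by its name, the feedback so far, and its own injections so far.
An algorithm is \emph{adaptive} if it may send control bits, with or without a packet, and \emph{non-adaptive} otherwise.
Its \emph{packet latency} against a type of adversary is the supremum of the time from the injection of a packet until it is heard.

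An algorithm is \emph{gated} if its executions consist of \emph{phases} with the following properties.
The packets present when a phase begins are \emph{old}, only they are transmitted in the phase, and the phase ends only after all of them are heard.
The actions of a station in a phase, including recognizing its end, depend only on its name, its number of old packets, and the feedback since the phase began.

\paragraph{Probabilistic tools.}

The first lemma is a standard martingale form of the Chernoff bound.

\begin{lemma}
\label{lem:chernoff}
Let $\xi_1,\ldots,\xi_N\in[0,b]$ be adapted to a filtration, and let $\mu_i$ be the expectation of $\xi_i$ conditional on the past.
Each of the inequalities
\[
\sum_i\xi_i\le2\sum_i\mu_i+b\ln n
\qquad\text{and}\qquad
\sum_i\xi_i\ge\frac12\sum_i\mu_i-b\ln n
\]
fails with probability at most $1/n$.
\end{lemma}

\begin{proof}
For $x\in[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$.
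Hence $\exp(\sum_{i\le j}(\xi_i-2\mu_i)/b)$ and $\exp(\sum_{i\le j}(\mu_i/2-\xi_i)/b)$ are supermartingales that start at~$1$.
Apply Markov's inequality.
\end{proof}

A random set $Y$ is \emph{$\theta$-spread} if $\Pr(z\subseteq Y)\le\theta^{|z|}$ for every set~$z$.
Entropy and mutual information are measured with natural logarithms.

\begin{lemma}
\label{lem:spread}
Let $Y$ be a random subset of a finite set and let $0<\theta<1$.
There is a subset $Z\subseteq Y$, determined by $Y$, such that $Y\setminus Z$ is $\theta$-spread conditional on each value of $Z$, and the entropy of $Z$ is at most $(1+\ln(1/\theta))\,\E|Z|$.
\end{lemma}

\begin{proof}
Let $A_1$ be the whole probability space.
As long as $a_i=\Pr(A_i)$ is positive, choose an inclusion-maximal set $z_i$ with $\Pr(z_i\subseteq Y\mid A_i)\ge\theta^{|z_i|}$.
One exists because the empty set satisfies this inequality.
Put $Z=z_i$ on the event $A_i\cap\{z_i\subseteq Y\}$, and let $A_{i+1}$ be the rest of~$A_i$.
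The sets $z_i$ are distinct, so the process ends, and only the last of them can be empty.

If $z$ is nonempty and disjoint from $z_i$, then maximality gives
\[
\Pr(z\subseteq Y\mid Z=z_i)=\frac{\Pr(z\cup z_i\subseteq Y\mid A_i)}{\Pr(z_i\subseteq Y\mid A_i)}<\theta^{|z|}\ .
\]
Since $\Pr(Z=z_i)=a_i-a_{i+1}\ge\theta^{|z_i|}a_i$, the entropy of $Z$ is at most
\[
\ln(1/\theta)\,\E|Z|+\sum_i(a_i-a_{i+1})\ln(1/a_i)\ .
\]
Let $a=\Pr(Z=\emptyset)$.
The last sum is at most $\int_a^1\ln(1/x)\,dx+a\ln(1/a)=1-a\le\E|Z|$.
\end{proof}

\section{A Non-adaptive Algorithm with Jamming and Collision Detection}
\label{sec:algorithm}

We specify the gated algorithm \textsc{Old-First-Sieve}, abbreviated \textsc{OF-Sieve}.
Let
\[
\ell=\lceil\log_2n\rceil+1
\qquad\text{and}\qquad
g=640\,\ell\,\delta^{-3/2}=\Theta(G)\ .
\]
The number $g$ is used only in the analysis.

\paragraph{Phases.}

During a phase, the stations maintain a common set $U$ of \emph{candidates}, which initially contains every station.
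In each round they compute a \emph{query} $Q\subseteq U$, and each station in $Q$ that still has an old packet transmits one.
If the round is silent then $Q$ is removed from~$U$.
The phase ends as soon as $U$ is empty.
A station with an old packet is never removed, so by then all old packets have been heard.

The first $n$ rounds of a phase are used for \emph{sifting}.
If the phase lasts longer then it continues by \emph{polling}, in which the query consists of the candidate with the smallest name.

\paragraph{Sifting.}

Sifting goes through \emph{stages} $(b,q)$, for $b=1,2,4,\ldots$ and, within each $b$, for $q=1,2,4,\ldots,b$.
Stage $(b,q)$ is a sequence of \emph{blocks} of $b$ rounds.
A block \emph{fails} if it is completed with fewer than $q$ silent rounds and with $U$ nonempty.
The stage ends when $\lceil\ell\sqrt{q/b}\,\rceil$ of its blocks have failed.

At the start of a stage, every nonempty set $S$ of stations gets the weight $(2n)^{-|S|}$.
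The query of a round is a subset $Q\subseteq U$ of size $\lceil|U|/q\rceil$ that minimizes the total weight of the sets $S$ with $|S\cap Q|\ge2$.
Ties are broken lexicographically.
The weights of these sets are then doubled, after which the weight of every set $S$ is divided by $1+|S|^2/q^2$.
After a block that does not fail, the weights are reset to their values at the start of this block.

\begin{lemma}
\label{lem:collisions}
Suppose that $k$ stations have old packets when a phase begins.
Then the first $f$ failed blocks of stage $(b,q)$ contain at most $k\ell+2fbk^2/q^2$ collisions.
\end{lemma}

\begin{proof}
Let $u=|U|$ and $s=\lceil u/q\rceil$.
If $s\ge2$, then two given candidates both belong to a uniformly random $s$-element subset of $U$ with probability
\[
\frac su\cdot\frac{s-1}{u-1}\le\frac2q\cdot\frac1q\ .
\]
So for any $s$, such a subset contains at least two elements of $S$ with probability at most $|S|^2/q^2$.
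A random query therefore would not increase the expected total weight, and the chosen query does not increase the total weight.
This total is initially at most $\sum_{j\ge1}2^{-j}=1$, so every weight stays at most~$1$.

Let $S$ consist of the $k$ stations with old packets, where we may assume $k\ge2$.
Let $y$ be the number of collisions in the first $f$ failed blocks.
Other blocks leave no trace in the weights.
After the $f$-th failed block, the weight of $S$ is thus at least $(2n)^{-k}\,2^y\,(1+k^2/q^2)^{-fb}$.
The claim follows from $\log_2(2n)\le\ell$ and $\log_2(1+x)\le2x$.
\end{proof}

\begin{lemma}
\label{lem:phase}
A phase with $x$ old packets takes at most $(x+2n+\beta)/\delta$ rounds.
If $g(x+\beta)\le n$ then it takes at most $g(x+\beta)$ rounds.
\end{lemma}

\begin{proof}
Each clear round of polling removes a packet or a candidate.
So the phase has at most $x+2n$ clear rounds, which gives the first bound.

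For the second bound, let $K=x+\beta$ and take powers of two $q$ and $b$ with
\[
\frac{4K}{\sqrt\delta}\le q<\frac{8K}{\sqrt\delta}
\qquad\text{and}\qquad
\frac{4q}{\delta}\le b<\frac{8q}{\delta}\ .
\]
Then $10\ell b<gK\le n$.

We first count the rounds through the end of stage $(b,q)$.
For each block length $b'\le b$ there are at most $\ell$ stages, and they have at most $\ell+\ell\sum_{j\ge0}2^{-j/2}<4.5\,\ell$ failed blocks.
So the failed blocks take at most $9\ell b$ rounds in total.
A block of a stage $(b',q')$ that does not fail either empties $U$ or multiplies $|U|$ by at most $(1-1/q')^{q'}<1/2$.
There are at most $\ell$ such blocks in the phase.
The total is at most $10\ell b$ rounds, so polling does not begin before the end of stage $(b,q)$.

It remains to show that stage $(b,q)$ cannot end with $U$ nonempty.
Otherwise it has $f\ge\ell\sqrt{q/b}>\ell\sqrt{\delta/8}$ failed blocks.
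Each has at least $\delta b-\beta\ge4q-\beta$ clear rounds.
Fewer than $q$ of them are silent and at most $x$ deliver a packet, so at least $3q-K\ge2q$ are collisions.
Since $2bK^2/q^2<16K^2/(\delta q)\le q$, Lemma~\ref{lem:collisions} gives $2qf\le K\ell+qf$.
Hence $f\le K\ell/q\le\ell\sqrt\delta/4$, which is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:sieve}
Let \textsc{OF-Sieve} run on a channel with collision detection against an adversary of type $(\rho,\lambda,\beta)$ with $\rho+\lambda<1$.
Its packet latency is at most $4(n+\beta)/(1-\rho-\lambda)$.
If $\rho\le1/(3g)$ and $\beta\le n/(3g)$, then its packet latency is at most $6g\beta$ and at most $4\beta$ packets are queued at any time.
\end{theorem}

\begin{proof}
The first phase has no old packets, and a phase of $t$ rounds leaves at most $\rho t+\beta$ old packets for the next one.
A packet waits through at most two phases.

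The number $t^*=2(n+\beta)/(\delta-\rho)$ satisfies $t^*=(\rho t^*+2\beta+2n)/\delta$.
By Lemma~\ref{lem:phase} and induction, no phase is longer than $t^*$.

Under the additional assumptions, a phase with at most $2\beta$ old packets takes at most $3g\beta$ rounds, by the same lemma.
At most $2\beta$ packets are injected during it.
So these bounds hold for every phase.
\end{proof}

\section{An Adversary for Conflict Resolution}
\label{sec:adversary}

In \emph{conflict resolution}, each station starts either \emph{loaded}, with one packet, or \emph{empty}.
No other packets arrive, and rounds are numbered from~$1$.
What a station transmits in a round may be any function of its name, its initial status and the feedback so far.
In particular, empty stations and stations that have already been heard may send control messages.

Let $W=\lfloor\beta/(2\delta)\rfloor$.
A \emph{window} is a segment of $W$ rounds, and it is \emph{legal} if at least $\delta W$ of its rounds are clear.

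\begin{lemma}
\label{lem:windows}
If all jammed rounds lie in pairwise disjoint legal windows, then at most $\lambda t+\beta$ of any $t$ consecutive rounds are jammed.
\end{lemma}

\begin{proof}
The two ends of the segment cut at most two of these windows.
Discarding their rounds leaves at least $t-2W$ rounds, of which at least a fraction $\delta$ are clear.
So at most $\lambda t+2\delta W\le\lambda t+\beta$ rounds are jammed.
\end{proof}

\begin{theorem}
\label{thm:conflict}
For every $\lambda_0\in(0,1)$ there are constants $c,C>0$ with the following property.
Assume~\eqref{eqn:range}, and let $k$ be an integer with $\beta\le k\le n^{1/100}$.
For every deterministic conflict resolution algorithm there are a set of at most $k$ loaded stations, a multiple $T\ge ckG$ of $W$, and a set of jammed rounds in $[1,T]$, such that $[1,T]$ is partitioned into legal windows and some packet is not heard by round~$T$.
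\end{theorem}

The rest of this section proves the theorem.
We fix an algorithm, construct an execution at random, and show that it has the required properties with positive probability.

\subsection{The construction}

\paragraph{Parameters.}

We distinguish two cases, with the following parameters.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $\varepsilon$ & $p$ & $\eta$ & $\Lambda$ & $r$\\
\hline
moderate jamming: $\delta>2^{-18}$ & $1$ & $0$ & $0$ & $\lambda_0/8$ & $128/\lambda_0^2$\\
\hline
severe jamming: $\delta\le2^{-18}$ & $\delta^{3/2}$ & $2^9\sqrt\delta$ & $16\delta$ & $\sqrt\delta$ & $1$\\
\hline
\end{tabular}
\end{center}
In both cases
\begin{equation}
\label{eqn:leak}
\varepsilon+2p\eta\le2^{27}\delta^{3/2}\ .
\end{equation}
We also set
\[
m=\Bigl\lfloor\frac{k}{22r}\Bigr\rfloor,\quad
\theta=n^{-19/20},\quad
\tau=n^{-1/2},\quad
B=\lceil G\rceil,\quad
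\Gamma=B\ln^2n,\quad
D=\lfloor\log_4m\rfloor+1\ .
\]
Let $T$ be the largest multiple of $W$ that does not exceed $2^{-34}mG$.
From now on, a window means one of the $T/W$ windows that partition $[1,T]$.

By~\eqref{eqn:range}, choosing $C$ large makes $n$ and $k$ as large as we need in terms of~$\lambda_0$.
Then $m\ge k/(44r)$ and $W\le k/(2\delta)\le2^{-34}mG$.
It follows that $T\ge2^{-35}mG\ge ckG$, where $c>0$ depends only on~$\lambda_0$.
We also have $\delta W\ge\beta/4$ and $\Gamma\le2\beta/C$.
So for large $C$,
\begin{equation}
\label{eqn:sizes}
\Gamma\le\lambda_0\delta W/4\ ,\qquad T\le k^2\le n^{1/50}\ ,\qquad D\le\ln n\ .
\end{equation}

\paragraph{The state.}

All stations begin \emph{undecided}.
The construction irrevocably declares them loaded or empty, one after another.
The action of a decided station is determined by the feedback produced so far.
Some stations are made \emph{helpers}, which includes declaring them loaded.

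Each round $u\le T$ will be given a set $Q_u$ of stations.
Round $u$ is \emph{pending} as long as $Q_u$ contains no helper.

Choose a uniformly random set $X$ of $m$ stations.
Its elements are disclosed gradually, and $Y_t$ denotes the part that is still hidden when round $t$ begins, so $Y_1=X$.
The \emph{record} consists of the items that the steps below add to it.
It determines the feedback, the decisions and the sets~$Q_u$.
Whenever a step can choose among stations, it takes the one with the smallest name.

\paragraph{One round.}

Round $t\le T$ is constructed in five steps.
\begin{enumerate}
\item
While some undecided station belongs to $Q_u$ for at least $B$ pending rounds $u<t$, make it a helper.

\item
While fewer than two decided stations transmit in round $t$, and some undecided station would transmit if it were empty, declare such a station empty.
If two or more decided stations now transmit, put $Q_t=\emptyset$.
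Otherwise let $Q_t$ consist of the undecided stations that would transmit if they were loaded.

\item
Round $t$ is a \emph{hit} if $Y_t\cap Q_t\ne\emptyset$, and a \emph{miss} otherwise.
It is \emph{light} if the probability of a hit, conditional on the record, is at most~$p$.
Using fresh coins, \emph{audit} the round with probability~$\varepsilon$.
An audited miss is made \emph{open}.
An unaudited light miss is made open with probability~$\eta$.
In all other cases the round is \emph{closed}.

If the round is open, declare all of $Q_t$ empty, and let the feedback be that produced by the decided stations in a clear round.
If it is closed, let the feedback be noise.
Add just two bits to the record: whether the round is audited and whether it is open.

\item
Apply Lemma~\ref{lem:spread} to the distribution of $Y_t$ conditional on the record, to obtain $Z_t\subseteq Y_t$.
Add $Z_t$ to the record and put $Y_{t+1}=Y_t\setminus Z_t$.

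\item
Make each undecided station $v$ a helper independently with probability $r\,w_t(v)$, where $w_t$ is the function of the record defined below.
Add the results to the record.
Then declare the undecided stations of $Z_t$ loaded.
\end{enumerate}
We finish with a fictitious round $T+1$.
It performs Step~1, adds $Z_{T+1}=Y_{T+1}$ to the record, and performs Step~5.
All stations that are still undecided are then declared empty.

Two invariants hold.
\begin{description}
\item[\rm (I1)]
Conditional on the record at the start of round $t$, the set $Y_t$ is $\theta$-spread.
For $t=1$ this follows from $m/n\le\theta$.
Step~4 restores the property, and the coins of Step~5 are independent of $X$ given the record.
\item[\rm (I2)]
During Steps 4 and~5 of round $t$, each undecided station belongs to $Q_u$ for at most $B$ pending rounds $u\le t$.
This follows from Step~1.
\end{description}
Each helper made in Step~1 ends the pending status of at least $B$ rounds.
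So Step~1 makes at most $T/B\le m$ helpers in total.

\paragraph{The weights.}

The weight $w_t(v)$ measures how likely $v$ was to be disclosed in round~$t$.
We disclose $Z_t$ one element at a time and add up the conditional probabilities.
An element may become too easy to guess from the earlier ones, and then it has few alternatives.
Such elements are disclosed again, this time without the others.

Formally, fix the record just before $Z_t$ is added to it, and condition on it throughout this definition.
We define random sets $Z_t=Z_t^0\supseteq Z_t^1\supseteq\cdots\supseteq Z_t^D$, each determined by the previous one.
List the elements of $Z_t^d$ as $z_1<\cdots<z_s$.
For $1\le i\le s+1$, let
\[
\pi_{t,d,i}(v)=\Pr\bigl(\text{the list of $Z_t^d$ has $v$ as its $i$-th element}\bigm|\text{it begins with }z_1,\ldots,z_{i-1}\bigr)\ .
\]
For $i>s+1$, let $\pi_{t,d,i}=0$.
Call $z_i$ \emph{predictable} if $\pi_{t,d,i}(z_i)>\tau$.
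If at most $s/4$ elements are predictable, let $Z_t^{d+1}$ consist of them.
Otherwise we say that $Z_t^d$ \emph{overflows}, and put $Z_t^{d+1}=\emptyset$.
In both cases $|Z_t^{d+1}|\le|Z_t^d|/4$, so $Z_t^D=\emptyset$.

Let $\nu_{t,d,i}(v)=\pi_{t,d,i}(v)$ if this value is at most $\tau$ and $v$ is undecided when Step~5 begins.
Let $\nu_{t,d,i}(v)=0$ otherwise.
Define
\[
w_t(v)=\sum_{d=0}^{D-1}2^d\sum_{i\ge1}\nu_{t,d,i}(v)\ .
\]
We have $w_t(v)\le\tau\sum_{d<D}2^d(4^{-d}m+1)\le4m\tau$.
Hence
\begin{equation}
\label{eqn:small}
r\,w_t(v)\le k\tau\le1\ ,
\end{equation}
and Step~5 is well defined.
For a set $Q$, we write $w_t(Q)$ and $\nu_{t,d,i}(Q)$ for the sums over its elements.

\subsection{The resulting execution}

An \emph{accident} occurs if some $Z_t^d$ overflows, or an element of $X$ is made a helper, or an element of $X$ is declared empty in Step~2.
Step~3 never decides a hidden element of~$X$.
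So without an accident, each element of $X$ stays undecided until the end of the round that discloses it, and is then loaded.

\begin{lemma}
\label{lem:execution}
Give the stations their declared statuses, and jam exactly those closed rounds in which fewer than two stations transmit.
Then the algorithm receives the constructed feedback in rounds $1,\ldots,T$, and all open rounds are clear.
If there is no accident, then every hit that is not pending at the end is clear, and the stations of $Y_{T+1}$ are loaded and not heard by round~$T$.
\end{lemma}

\begin{proof}
We use induction on rounds.
A closed round is jammed or has a collision, so it gives noise.
Consider an open round~$t$.
If two decided stations transmit after Step~2, it gives noise whatever the others do.
Otherwise, a station that is undecided after Step~2 transmits only if it is loaded and belongs to $Q_t$.
All of $Q_t$ is declared empty, so the feedback is the constructed one.
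This also shows that a station heard in round $t$ was decided by the end of Step~2 of that round, which proves the claim about $Y_{T+1}$.

If a hit $u$ is not pending at the end, then $Q_u$ contains an element of $X$ and a helper.
Without an accident these are two different loaded stations.
Both transmit in round~$u$, so it is not jammed.
\end{proof}

\begin{lemma}
\label{lem:accident}
The probability of an accident tends to $0$ as $n$ grows.
With probability at least $9/10$, at most $k$ stations are loaded.
\end{lemma}

\begin{proof}
Steps 1 and~2 decide at most $3T$ stations in total, and their choices are determined by the record at the start of the round.
A chosen station has not been disclosed, so by (I1) it belongs to $X$ with conditional probability at most~$\theta$.
By~\eqref{eqn:small}, Step~5 ever makes an element of $X$ a helper with probability at most $(T+1)mk\tau$.

Next fix $t$, $d$ and the record at the start of round~$t$.
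The two bits of Step~3 have at most four values.
Each value determines the family of possible sets $Z_t^d$ that overflow.
A given initial segment of a list has at most $1/\tau=\sqrt n$ predictable continuations.
We can describe a set of size $s$ by the positions of its predictable elements, followed by its elements in order.
So the family contains at most $2^sn^{3s/4}n^{s/8}$ sets of size~$s$, and it does not contain the empty set.
An overflow requires $Y_t$ to contain a set from one of these families.
By (I1), this has probability at most
\[
4\sum_{s\ge1}\bigl(2n^{7/8}\theta\bigr)^s\le16\,n^{-3/40}\ .
\]
Altogether, an accident has probability at most $3T\theta+(T+1)(mk\tau+16Dn^{-3/40})$, which tends to~$0$ by~\eqref{eqn:sizes}.

The expectation of $\sum_v\pi_{t,d,i}(v)$ is $\Pr(|Z_t^d|\ge i)$.
Hence the expected number of helpers made in Step~5 is at most
\[
r\sum_t\sum_d2^d\,\E|Z_t^d|\le2r\sum_t\E|Z_t|=2rm\ .
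\]
With probability at least $9/10$ there are at most $20rm$ of them.
Adding $X$ and the helpers of Step~1 gives at most $22rm\le k$ loaded stations.
\end{proof}

\begin{lemma}
\label{lem:information}
The set $Y_{T+1}$ is nonempty with probability at least $1/2$.
\end{lemma}

\begin{proof}
The final record determines~$X$.
So their mutual information is $\ln\binom nm\ge m\ln(n/m)\ge0.99\,m\ln n$.
We bound the same quantity by the chain rule, conditioning each item on the earlier record.

The audit bits and the results of Step~5 contribute nothing.
Consider the bit that tells whether a round is open.
In an audited round it contributes at most $\ln2$.
In an unaudited round that is not light it is constant.
In an unaudited light round, it has the Bernoulli distribution with parameter $\eta$ for a miss, and it is zero for a hit.
Mutual information is at most the average relative entropy of the conditional distributions from any fixed distribution.
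Taking the Bernoulli one gives the bound $p\ln(1/(1-\eta))\le2p\eta$.
By~\eqref{eqn:leak}, Step~3 contributes in total at most
\[
T(\varepsilon+2p\eta)\le2^{-7}m\ln n\le0.01\,m\ln n\ .
\]

Let $y=\E|Y_{T+1}|$.
By Lemma~\ref{lem:spread}, the sets $Z_1,\ldots,Z_T$ contribute at most $(1+0.95\ln n)(m-y)\le0.96\,(m-y)\ln n$.
The size of $Z_{T+1}$ is determined by the earlier record, so this set contributes at most $y\ln n$.
Therefore
\[
0.99\,m\le0.01\,m+0.96\,(m-y)+y\ ,
\]
which gives $y\ge m/2$.
The lemma follows because $|Y_{T+1}|\le m$.
\end{proof}

\subsection{Clear rounds in every window}

Fix a window.
Let $H$ be its number of hits, and let $P$ be the number of its hits that are pending at the end.
Without an accident, the other $H-P$ hits are clear.
The next lemma is the main step.
It shows that many pending hits can occur only together with many clear ones.

\begin{lemma}
\label{lem:helpers}
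Outside an event of probability at most $(D+1)/n$, either there is an accident or
\begin{equation}
\label{eqn:helpers}
H-P\ \ge\ \frac{r\Lambda}{2}\,\bigl(P-4\Lambda W-\Gamma\bigr)-\Gamma\ .
\end{equation}
\end{lemma}

\begin{proof}
Define the \emph{exposure} of a round $u$ as $h_u=\sum_{t\ge u}w_t(Q_u)$.
We treat small and large exposures separately, using different filtrations.

\emph{Small exposure.}
Fix $d<D$, and order the pairs $(t,i)$ lexicographically.
Let $R_{t,i}$ be the set of rounds $u\le t$ of the window that are pending when Step~5 of round $t$ begins and satisfy
\[
\sum_{(u,1)\le(t',i')\le(t,i)}\nu_{t',d,i'}(Q_u)\le2^{-d}\Lambda\ .
\]
If $Z_t^d$ has an $i$-th element $z$ and $\nu_{t,d,i}(z)>0$, let $\xi_{t,i}$ be the number of rounds $u\in R_{t,i}$ with $z\in Q_u$.
Otherwise let $\xi_{t,i}=0$.
By (I2), $\xi_{t,i}\le B$.

Use the filtration that, for each $t$, reveals the record up to the moment before $Z_t$ is added, then the list of $Z_t^d$ one position at a time, and then the rest of the record of round~$t$.
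Both $R_{t,i}$ and $\nu_{t,d,i}$ are known before position $i$ is revealed.
The conditional expectation of $\xi_{t,i}$ is therefore $\sum_{u\in R_{t,i}}\nu_{t,d,i}(Q_u)$.
By the definition of $R_{t,i}$, each round $u$ contributes at most $2^{-d}\Lambda$ to the sum of these expectations.
Lemma~\ref{lem:chernoff} gives
\[
\sum_{t,i}\xi_{t,i}\le2^{1-d}\Lambda W+B\ln n\ ,
\]
except with probability $1/n$.

Suppose there is no accident.
Let $u$ be a hit in the window that is pending at the end and has $h_u\le\Lambda$.
Take $z\in Y_u\cap Q_u$.
Then $z\in Z_t$ for some $t\ge u$, and $z\in Z_t^d\setminus Z_t^{d+1}$ for some $d<D$.
Let $i$ be its position in $Z_t^d$.
The station $z$ is undecided and not predictable there, so $\nu_{t,d,i}(z)>0$.
Moreover $h_u\le\Lambda$ implies $u\in R_{t,i}$.
So $u$ is counted by $\xi_{t,i}$ for this~$d$.
Summing over $d$ shows that there are at most $4\Lambda W+\Gamma$ such rounds~$u$.

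\emph{Large exposure.}
Now use the filtration that reveals $X$ at the outset and then follows the record, with the coins of Step~5 tossed one station at a time.
When the coin of a station $v$ is tossed in round $t$, let $a_{t,v}$ be the number of currently pending hits $u\le t$ of the window with $v\in Q_u$.
This number is known before the toss, and it is at most $B$ by (I2).
Let $\xi'_{t,v}=a_{t,v}$ if $v$ becomes a helper, and $\xi'_{t,v}=0$ otherwise.

A round stops being pending at most once, so $\sum\xi'_{t,v}\le H-P$.
The conditional expectations add up to $r\sum w_t(v)a_{t,v}$.
A hit $u$ that is pending at the end contributes $rh_u$ to this sum.
By the first part, at least $P-4\Lambda W-\Gamma$ such hits have $h_u>\Lambda$.
The lower bound of Lemma~\ref{lem:chernoff}, which fails with probability at most $1/n$, now gives~\eqref{eqn:helpers}.
\end{proof}

\begin{lemma}
\label{lem:hits}
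Under severe jamming, outside an event of probability at most $3/n$, the window has at least $\delta W$ open rounds or at least $32\sqrt\delta\,W$ hits.
\end{lemma}

\begin{proof}
In the window, let $M$ be the number of light misses, $F$ the number of rounds that are not light, $O$ the number of open rounds, and $A$ the number of audited hits.

Given $X$ and the record, a light miss is opened with probability at least $\eta$, and a hit is audited with probability~$\varepsilon$.
Given the record alone, a round that is not light is an audited hit with probability at least $\varepsilon p$.
The record shows whether this has happened, since an audited round is a hit exactly when it is closed.
Three applications of Lemma~\ref{lem:chernoff} give
\[
O\ge\frac{\eta M}{2}-\ln n\ ,\qquad
A\le2\varepsilon H+\ln n\ ,\qquad
A\ge\frac{\varepsilon pF}{2}-\ln n\ .
\]
Note that $\ln n\le\varepsilon^{-1}\ln n=G\le\Gamma\le\delta W/4$, and that $M+H+F\ge W$.

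If $M\ge W/4$, then $O\ge2\delta W-\ln n\ge\delta W$.
If $H\ge W/4$, then $H\ge32\sqrt\delta\,W$ because $\sqrt\delta\le2^{-9}$.
Otherwise $F\ge W/2$, and then
\[
H\ge\frac{pW}{8}-\frac{\ln n}{\varepsilon}\ge64\sqrt\delta\,W-\Gamma\ge32\sqrt\delta\,W\ .
\]
This covers all cases.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:conflict}: }
There are at most $T$ windows.
The exceptional events of Lemmas \ref{lem:accident}--\ref{lem:hits}, taken over all windows, have total probability at most
\[
o(1)+\frac1{10}+\frac12+\frac{T(D+4)}{n}<1\ .
\]
Fix an outcome that avoids them all, and take the execution of Lemma~\ref{lem:execution}.
At most $k$ stations are loaded, and one of them is not heard by round~$T$.
It remains to check that each window is legal.

Under moderate jamming every miss is open, so at most $P$ rounds of the window are jammed.
We have $r\Lambda=16/\lambda_0$ and $H\le W$.
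By \eqref{eqn:sizes} and~\eqref{eqn:helpers},
\[
P\le4\Lambda W+\Gamma+\frac{2(W+\Gamma)}{r\Lambda}
\le\frac{\lambda_0W}{2}+\frac{\lambda_0W}{4}+\frac{\lambda_0W}{4}\le\lambda W\ .
\]

Under severe jamming, Lemma~\ref{lem:hits} lets us assume $H\ge32\sqrt\delta\,W$.
If $P\le H/2$, then $H-P\ge16\sqrt\delta\,W\ge\delta W$.
Otherwise $P\ge16\sqrt\delta\,W$, and~\eqref{eqn:helpers} gives
\[
H-P\ge\frac{\sqrt\delta}{2}\bigl(12\sqrt\delta\,W-\Gamma\bigr)-\Gamma\ge6\delta W-2\Gamma\ge\delta W\ .
\]
So the window is legal in every case.
\qed

The bound of Theorem~\ref{thm:conflict} is asymptotically tight.
In its range of parameters, with $C$ large, we have $g(k+\beta)\le2gk\le n$.
By Lemma~\ref{lem:phase}, one phase of \textsc{OF-Sieve} then resolves a conflict among at most $k$ stations in $\cO(kG)$ rounds.

\section{Lower Bounds on Packet Latency}
\label{sec:latency}

We return to dynamic injections.
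The constants $c$ and $C$ are those of Theorem~\ref{thm:conflict}, and depend only on~$\lambda_0$.
The algorithms in this section may be adaptive and may know $\rho$, $\lambda$ and~$\beta$.

\begin{theorem}
\label{thm:latency}
Assume~\eqref{eqn:range}.
Every deterministic broadcast algorithm has packet latency at least $c\beta G$ against an adversary of type $(\rho,\lambda,\beta)$, for every $\rho>0$.
If $\rho\le1/(3g)$, then the optimal packet latency on a channel with collision detection is
\[
\Theta\Bigl(\frac{\beta\log n}{(1-\lambda)^{3/2}}\Bigr)\ .
\]
\end{theorem}

\begin{proof}
Consider executions in which round~$0$ is clear, some stations get one packet each in that round, and nothing is injected later.
The feedback of round~$0$ does not depend on these stations.
From round~$1$ on, the algorithm is therefore a conflict resolution algorithm.
Apply Theorem~\ref{thm:conflict} with $k=\beta$.
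The injections form one burst of at most $\beta$ packets, and the jamming is allowed by Lemma~\ref{lem:windows}.

The upper bound is Theorem~\ref{thm:sieve}.
It applies because $3g\le\beta\le\sqrt n$ when $C$ is large.
\end{proof}

In particular, under~\eqref{eqn:range}, latency at most $2\beta/\rho$ is attained for $\rho\le1/(3g)$.
Conversely, latency at most $a\beta/\rho$ requires $\rho\le a/(cG)$.
So the largest injection rate that admits fair latency has order $1/G$.

For gated algorithms the cost of exceeding this rate is much larger, because a long phase lets the adversary prepare a bigger batch for the next one.

\begin{theorem}
\label{thm:gated}
Assume~\eqref{eqn:range}.
If $\rho\ge3/(cG)$, then every deterministic gated algorithm has packet latency at least $n^{1/100}$ against an adversary of type $(\rho,\lambda,\beta)$.
\end{theorem}

\begin{proof}
When each station has at most one old packet, a phase is a conflict resolution algorithm, and it is the same algorithm in every phase.
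Let $k_1=\beta$ and $k_{i+1}=\min(2k_i,\lfloor n^{1/100}\rfloor)$.
Theorem~\ref{thm:conflict}, applied with $k_i$, gives a nonempty set $S_i$ of at most $k_i$ stations and a pattern of jamming that keeps one of their packets waiting for $T_i\ge ck_iG$ rounds.

The adversary injects a packet into each station of $S_1$ in round~$0$.
Afterwards it injects at most one packet in each of the rounds $\lceil j/\rho\rceil$, for $j=1,2,\ldots$, and none in other rounds.
This respects its type.

Suppose that a phase begins with old packets exactly at the stations of~$S_i$.
The adversary jams according to the pattern for~$S_i$, so the phase lasts at least $T_i$ rounds.
These include at least $\rho T_i-1\ge3k_i-1\ge k_{i+1}$ rounds available for injection.
The adversary uses them to inject one packet into each station of $S_{i+1}$, which does not affect the current phase.
All jammed rounds lie in disjoint legal windows, so Lemma~\ref{lem:windows} applies.

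If some phase never ends, then a packet waits forever.
Otherwise we reach $k_i=\lfloor n^{1/100}\rfloor$, and a packet waits at least $T_i\ge3k_i/\rho\ge n^{1/100}$ rounds.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Collision detection remains useful when jamming cannot be told from a collision.
For light traffic it gives latency $\cO(\beta(1-\lambda)^{-3/2}\log n)$, as long as this quantity is below a constant multiple of~$n$.
In the range~\eqref{eqn:range}, neither control bits nor knowledge of the adversary can improve this by more than a constant factor.

The lower bound needs some assumption that burstiness is large.
At most $J=\lfloor\beta/\delta\rfloor$ consecutive rounds can be jammed.
An algorithm that knows $J$ can run the binary search of~\cite{ACKR}, and repeat each query until it gets a result other than noise or has seen $J+1$ noisy rounds.
For sufficiently small $\rho$ this gives latency $\cO(\beta^2\delta^{-1}\log n)$, which is $o(\beta G)$ when $\beta=o(\delta^{-1/2})$.
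We have not determined the optimal latency for $\beta$ outside the range~\eqref{eqn:range}, or for jamming rates that tend to~$0$.
Our constants, including the exponent $1/100$, are not optimized.

Two further questions remain.
One is whether the queries of \textsc{OF-Sieve} can be chosen in polynomial time with the same guarantee.
The other is Conjecture~\ref{con:jump}.
A general algorithm can use injection times to break symmetry.
To extend our adversary to long executions of such algorithms, one would have to bound the number of helpers injected in each short interval, whereas we bound only their total number.

\end{document}
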